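# Exact Convergence Conditions for Incremental Variants of Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous policy iteration keeps a policy and a value function in separate tables and updates their entries in arbitrary order. Williams and Baird (1993) showed that it converges if the discount factor is small or the initial tables satisfy a monotonicity condition, and that in general it may cycle. This paper gives exact conditions. The main result determines, for each finite task and each state, the worst limiting error when updates may be simultaneous and may use outdated values. This error is computable in polynomial time, so convergence from all initial tables under all schedules has an efficient necessary and sufficient test. A companion formula is exact for one-at-a-time updating over all tasks obtained from the given one by replicating its states in layers. When there are no delays, a single spectral condition contains the earlier convergence theorems for pairwise comparison of actions, and the critical discount is exactly $1/\min(|X|,|A|)$. Finally, we find the exact range of safe discount factors, endpoints included, for six operator sets considered by Williams and Baird.

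## 1 Introduction

### 1.1 Overview

An idealized actor-critic system stores a policy $\pi$ and a value function $v$. A backup $B_x$ re-evaluates state $x$ along the action $\pi(x)$. A greedy improvement $I_x$ installs the best-looking action at $x$. A pairwise improvement $I_{x,a}$ installs action $a$ if it looks at least as good as the current one. Williams and Baird (1993), whose results we cite with the prefix WB, asked whether applying each operator infinitely often must lead to optimal behavior.

They proved that it does for greedy improvement when $\gamma<1/2$, and for pairwise improvement when $\gamma<1/|A|$ (WB 4.2.10). It also does for every $\gamma$ if no backup would lower the initial values (WB 4.2.6). They gave counterexamples for $\gamma>1/2$, and for $\gamma>(\sqrt5-1)/2$ when improvements are tied to backups (WB 4.2.2). Outside their convergence conditions, their guarantee for arbitrary schedules is that all limit points lie between the pessimal and optimal returns (WB 4.2.5).

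These results do not say which tasks are at risk for a given $\gamma$, or how large the damage can be. Our main result, Theorem 4.2.1, answers both questions for processors that communicate asynchronously. The other results concern the original setting without delays, where they close the gaps between the convergence theorems and the counterexamples.

### 1.2 Earlier Work on Asynchronous Policy Iteration

Later treatments have generally kept the monotonicity assumption (Bertsekas & Tsitsiklis, 1996) or changed the algorithm to restore convergence (Singh & Gullapalli, 1993; Bertsekas & Yu, 2010, 2012). For the unmodified algorithm under arbitrary schedules and initialization, we know of no published conditions sharper than those above. Related questions have been studied for critics that average Monte Carlo returns. There Delattre and Fournier (2025) found a threshold of $1/2$ for a general class of algorithms, and Chen (2026) and Oliviers and Vinnicombe (2026) gave further counterexamples. Those papers concern a different value update.

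The model for our main theorem is the necessary and sufficient condition of Chazan and Miranker (1969) for asynchronous linear iterations. The device of using delays to keep two sequences of iterates alive comes from that theory (see also Bertsekas & Tsitsiklis, 1989).

Several other ideas are borrowed. Comparing the ranges of lookahead values is the method of WB 4.2.10, which we turn into a fixed-point equation. Discarding actions by means of value bounds goes back to MacQueen (1967). Following one sign of the Bellman residual is standard for modified policy iteration (e.g., Canbolat & Rothblum, 2013). Our counterexamples move a disturbance around a ring, as do those of WB 4.2.2.

### 1.3 Organization of This Paper

Sections 2 and 3 fix notation and define the *envelopes* of a task. Section 4 shows that these are the exact worst-case limiting errors. Section 5 gives the spectral condition and the critical discount for tasks of each size. Section 6 treats the six operator sets, and Section 7 describes what remains open.

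## 2 Mathematical Preliminaries

### 2.1 Markov Decision Task

A *task* has a set $X$ of $n$ states, a set $A$ of $m\ge2$ actions, expected rewards $R(x,a)$, transition probabilities $p^a_{xy}$, and a discount factor $\gamma\in(0,1)$. We call $y$ a *successor* of $a$ at $x$ if $p^a_{xy}>0$. The lookahead value is
$$L^v(x,a)=R(x,a)+\gamma\sum_y p^a_{xy}v(y).$$
We write $v^\pi$ for the return of a stationary policy $\pi$. The optimal return $v^*$ is the unique solution of $v(x)=\max_a L^v(x,a)$.

Inequalities between vectors and positive parts $(\cdot)^+$ are taken coordinatewise. The box $[f,f']$ is $\{u: f\le u\le f'\}$, and $\mathbf 1$ is the vector of ones.

### 2.2 Errors, Gaps, and Costs

The *error* of $v$ is $e=v^*-v$. The *gap* of an action is $g(x,a)=v^*(x)-L^{v^*}(x,a)\ge0$. An action is optimal when its gap is zero, and a stationary policy is optimal exactly when all its actions are. The *cost* of an action under the error $e$ is
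$$c^e(x,a)=v^*(x)-L^v(x,a)=g(x,a)+\gamma\sum_y p^a_{xy}e(y).$$

In examples we specify gaps instead of rewards. Any table $g\ge0$ with a zero at each state is realized by $R=-g$, for which $v^*=0$.

The following standard facts will be used freely.

**Proposition 2.2.1**

i. *Adding $\kappa\mathbf 1$ to $e$ adds $\gamma\kappa$ to every cost.*

ii. *For nonempty sets $A'(x)\subseteq A$, the map $Te(x)=\max_{a\in A'(x)}c^e(x,a)$ is a monotone $\gamma$-contraction in the maximum norm. Its fixed point $f$ is nonnegative, $e\le Te$ implies $e\le f$, and $Te\le e$ implies $f\le e$. If $A'(x)=\{\pi(x)\}$ for all $x$, then $f=v^*-v^\pi$.*

iii. *The only solution of $e(x)=\min_a c^e(x,a)$, $x\in X$, is $e=0$.*

## 3 Incremental Formulation

### 3.1 Local Operators

In terms of errors, the operators act on a pair $(\pi,e)$ as follows.

- $B_x$ replaces $e(x)$ by $c^e(x,\pi(x))$.
- $I_x$ replaces $\pi(x)$ by a minimizer of $c^e(x,\cdot)$. Any minimizer may be chosen.
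- $I_{x,a}$ replaces $\pi(x)$ by $a$ if $c^e(x,a)\le c^e(x,\pi(x))$.

We say that $x$ *holds* the action $\pi(x)$, also called the *incumbent*, and that $I_{x,a}$ *offers* $a$. Compositions are read from right to left.

### 3.2 Sequential, Parallel, and Delayed Runs

A *run* starts from an arbitrary $(\pi_0,e_0)$, and its step $t$ takes $(\pi_t,e_t)$ to $(\pi_{t+1},e_{t+1})$. A *greedy* run uses the operators $B_x$ and $I_x$, each infinitely often. A *pairwise* run uses the operators $B_x$ and $I_{x,a}$, each infinitely often. A run *converges to optimality* if $e_t\to0$ and $\pi_t$ is optimal for all large $t$.

We consider three increasingly general kinds of run.

- A *sequential* run applies one operator per step. This is the model of Williams and Baird.
- A *parallel* run may apply several operators in a step, with at most one backup and one improvement per state. All are computed from $(\pi_t,e_t)$.
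- A *delayed* run is like a parallel run, except that each application of an operator evaluates costs at a vector $u$ of its own, called its *reading*. Each $u(y)$ lies between the least and greatest of the numbers $e_s(y)$, $\tau(t)\le s\le t$. Here $0\le\tau(t)\le t$ and $\tau(t)\to\infty$.

The delays are *bounded* if $t-\tau(t)$ is bounded. A reading is *plain* if each $u(y)$ equals one of the numbers $e_s(y)$ in question. Plain readings give the totally asynchronous model of Bertsekas and Tsitsiklis (1989). General readings also allow a processor to average recent values.

### 3.3 The Envelopes of a Task

Suppose errors are known to lie in a box $[0,E]$. An *admission rule* assigns to each $E\ge0$ and each state $x$ a set of actions that contains the optimal ones and is nondecreasing in $E$. For each type of improvement we use a *fine* rule $A_E(x)$ and a *coarse* rule $A^\circ_E(x)$.

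For greedy improvement:

- $a\in A_E(x)$ if $a$ minimizes $c^u(x,\cdot)$ for some $u\in[0,E]$.
- $a\in A^\circ_E(x)$ if $g(x,a)\le c^E(x,b)$ for all $b$.

For pairwise improvement, draw a *fine arrow* from $b$ to $a$ if $c^u(x,a)\le c^u(x,b)$ for some $u\in[0,E]$. Equivalently,
$$g(x,a)-g(x,b)\le\gamma\sum_y\,(p^b_{xy}-p^a_{xy})^+E(y).\tag{1}$$
Draw a *coarse arrow* from $b$ to $a$ if $g(x,a)\le c^E(x,b)$. Then $A_E(x)$ and $A^\circ_E(x)$ consist of the optimal actions and all actions reachable from them along fine and coarse arrows, respectively.

For both types $A_E(x)\subseteq A^\circ_E(x)$, because $g\le c^u\le c^E$ for $u\in[0,E]$. The two rules agree if distinct actions at $x$ have no common successor. To see this, take $u=0$ on the successors of $a$ and $u=E$ elsewhere.

Given an admission rule, start with $A^0(x)=A$ and repeat the following two steps.

1. Solve $E^k(x)=\max_{a\in A^k(x)}c^{E^k}(x,a)$, $x\in X$.
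2. Let $A^{k+1}(x)$ be the set of actions admitted for $E^k$.

**Lemma 3.3.1 (Elimination Lemma)** *For any admission rule, written here as $A_E$, the procedure is stationary after at most $n(m-1)$ rounds. Its final vector $F$ satisfies*
$$F(x)=\max_{a\in A_F(x)}c^F(x,a)\quad\text{for all }x.\tag{2}$$
*Moreover, $E\le F$ for every $E\ge0$ such that*
$$E(x)\le\max_{a\in A_E(x)}c^E(x,a)\quad\text{for all }x.\tag{3}$$

*Proof.* We have $A^1\subseteq A^0$. If $A^{k+1}\subseteq A^k$, then $E^{k+1}\le E^k$ by Proposition 2.2.1, so $A^{k+2}\subseteq A^{k+1}$. The sets remain nonempty, and once they repeat they never change. This gives the bound on the number of rounds and (2).

Let $E$ satisfy (3). If $A_E\subseteq A^k$, as is true for $k=0$, then $E\le E^k$ by Proposition 2.2.1, and hence $A_E\subseteq A^{k+1}$. Induction gives $E\le F$. □

We call the final vector of the fine rule the *envelope* $\bar E$, and that of the coarse rule the *coarse envelope* $E^\circ$. Each has a greedy and a pairwise version.

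For rational data all four are computable in polynomial time. The vectors $v^*$ and $E^k$ are found by linear programming. Each $E^k$ equals $v^*-v^\pi$ for some stationary policy of the original task, so its bit length has a polynomial bound independent of $k$. Admission is a linear feasibility problem for the fine greedy rule, and a direct comparison or graph search for the others.

## 4 Results for Individual Tasks

### 4.1 A Technical Result

**Lemma 4.1.1 (Recurrence Lemma)** *In any delayed run the errors are bounded. Let $E(x)=\limsup_t e_t(x)$, and let $A_E$ be the fine rule for the type of the run. Then:*

i. *$\liminf_t e_t(x)\ge0$ for all $x$;*

ii. *$\pi_t(x)\in A_E(x)$ for all $x$ and all large $t$, and $E$ satisfies (3);*

iii. *if $e_t$ has a limit, the run converges to optimality.*

*Proof.* By induction, all errors and readings are bounded in norm by the larger of $\|e_0\|_\infty$ and $\max g/(1-\gamma)$.

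(i) Let $\lambda=\min_x\liminf_t e_t(x)$ and $\varepsilon>0$. Late readings are at least $\lambda-\varepsilon$ in every coordinate, so late backups write at least $\gamma(\lambda-\varepsilon)$. Every state is backed up infinitely often. Hence $\lambda\ge\gamma\lambda$, so $\lambda\ge0$. It follows that every limit point of the readings lies in $[0,E]$.

(ii) In a greedy run, any action held at $x$ at a sufficiently late time is chosen by $I_x$ infinitely often. A limit point of the corresponding readings shows that it belongs to $A_E(x)$.

In a pairwise run, classify the comparisons of two distinct actions at $x$ by their loser and winner. After some time, only classes that occur infinitely often appear. For each such class, a limit point of its readings gives a fine arrow from the loser to the winner. At some later step an optimal action $a^*$ is offered. The action then held is $a^*$ or is reached from $a^*$ by an arrow, and every subsequent change follows an arrow.

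In both cases a late backup at $x$ writes $c^u(x,a)$, with $a\in A_E(x)$ and $u\le E+o(1)$. This gives (3).

(iii) If $e_t\to e$, the readings tend to $e$. Late applications of $I_x$ therefore choose minimizers of $c^e(x,\cdot)$. In late pairwise comparisons a minimizer beats any nonminimizer, and a minimizer is offered infinitely often. So in either case $\pi_t(x)$ is eventually always a minimizer. The backups then give $e(x)=\min_a c^e(x,a)$. Thus $e=0$, and the minimizers are the optimal actions. □

Part (iii) extends WB 4.2.1 to delayed runs.

### 4.2 Results for Delayed Runs

**Theorem 4.2.1 (Exact Limit Bounds)** *Fix any task and either type of improvement, and let $\bar E$ be the envelope.*

i. *Every delayed run satisfies, at every state,*
$$v^*(x)-\bar E(x)\le\liminf_t v_t(x)\le\limsup_t v_t(x)\le v^*(x).$$
*Also, $v^{\pi_t}\ge v^*-\bar E$ for all large $t$.*

ii. *There is a run with bounded delays in which the two outer inequalities are equalities at every state, and $v^{\pi_t}=v^*-\bar E$ infinitely often. This run needs only plain readings if improvement is pairwise, if the task is deterministic, or if $m=2$.*

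*In particular, all delayed runs converge to optimality if and only if $\bar E=0$.*

*Proof.* (i) The Recurrence Lemma and the Elimination Lemma give $0\le\liminf e_t$ and $E=\limsup e_t\le\bar E$. For large $t$ we have $\pi_t(x)\in A_E(x)\subseteq A_{\bar E}(x)$. By (2), $c^{\bar E}(x,\pi_t(x))\le\bar E(x)$ for all $x$. Proposition 2.2.1 then gives $v^*-v^{\pi_t}\le\bar E$.

(ii) Let $\mu(x)\in A_{\bar E}(x)$ attain the maximum in (2), and put $T_\mu e(x)=c^e(x,\mu(x))$. The fixed point of $T_\mu$ is $\bar E=v^*-v^\mu$. In the pairwise case, fix at each state a simple path of fine arrows from an optimal action to $\mu(x)$.

Let $h^j=-\gamma^j\mathbf 1$. Start with $\pi_0=\mu$ and $e_0=h^0$. Back up all states together repeatedly, until the error is a vector $\ell^0\ge\bar E+h^0$. This happens because the iterates of $T_\mu$ tend to $\bar E$.

Round $j\ge0$ begins with $h^j$ and a vector $\ell^j\ge\bar E+h^j$ among the past errors. Every point of $[h^j,\ell^j]$ is then available as a reading, and this box contains $h^j+[0,\bar E]$. Since $h^j$ is constant, any outcome of an improvement step that is possible with a reading in $[0,\bar E]$ is possible with one in $[h^j,\ell^j]$. The round has four parts, carried out at all states in parallel.

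1. Reading $h^j$, install an optimal action. In the greedy case apply $I_x$. In the pairwise case offer every action, ending with the first action of the path.
2. Reading $h^j$, back up. The error becomes $h^{j+1}$.
3. Using suitable readings in $[h^j,\ell^j]$, install $\mu(x)$. This takes one application of $I_x$, or one offer for each arrow of the path.
4. Reading $\ell^j$, back up. The error becomes $\ell^{j+1}=T_\mu\ell^j\ge\bar E+h^{j+1}$.

Each round uses every operator and has at most $2m+2$ steps. After round $0$, readings refer only to the preceding round, so the delays are bounded. Since $h^j\to0$ and $\ell^j\to\bar E$, both bounds are attained. The policy is $\mu$ in part 4 of every round.

It remains to see when part 3 can use plain readings. Every corner of $[h^j,\ell^j]$ is plain. If improvement is pairwise or $m=2$, each required outcome is a single linear inequality, which holds at some corner if it holds anywhere in the box. If improvement is greedy and the task is deterministic, take a reading for which $\mu(x)$ is a minimizer. Lower the coordinate of its successor to the bottom of the box, and raise all other coordinates to the top. Then $\mu(x)$ remains a minimizer. □

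The same bounds are attained if every improvement must be followed by a backup, as with the operators $B_xI_x$ and $B_xI_{x,a}$. The extra backups write values that are never read.

The next result extends WB 4.2.10 to delayed runs. It also applies with $\gamma$ near $1$ when the actions at each state have similar transition laws. Put
$$r=\begin{cases}2&\text{for greedy improvement,}\\ m&\text{for pairwise improvement,}\end{cases}\qquad \Delta=\max_{x,a,b}\sum_y(p^b_{xy}-p^a_{xy})^+\le1 .$$

**Corollary 4.2.2** *If $\gamma(1+(r-1)\Delta)<1$, and in particular if $\gamma<1/r$, then all delayed runs converge to optimality.*

*Proof.* Let $H=\max_x\bar E(x)$. Every action in $A_{\bar E}(x)$ is joined to an optimal action by at most $r-1$ inequalities of the form (1). Its gap is therefore at most $(r-1)\gamma\Delta H$. By (2), $H\le(r-1)\gamma\Delta H+\gamma H$, so $H=0$. □

### 4.3 Results for Sequential Runs

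Without delays, outdated values can still survive in other states that behave identically. A *cover* of a task has state set $X\times\mathbb Z_N$ and is specified by integers $d(x,a)$. At $(x,i)$, action $a$ earns $R(x,a)$ and leads to $(y,i-d(x,a))$ with probability $p^a_{xy}$. We call $X\times\{i\}$ *layer* $i$.

The function $(x,i)\mapsto v^*(x)$ solves the Bellman equation of the cover, so the gaps are unchanged. The first counterexample in WB 4.2.2 is a cover of a one-state task. The next theorem identifies all tasks from which a counterexample can be made in this way.

**Theorem 4.3.1 (Limit Bounds for Covers)** *Fix any task and either type of improvement. Every run on every cover satisfies $\limsup_t e_t(x,i)\le E^\circ(x)$. Some cover with $m+2$ layers has a periodic sequential run in which each $e_t(x,i)$ alternates between $0$ and $E^\circ(x)$.*

*Thus all sequential runs on all covers converge to optimality if and only if $E^\circ=0$.*

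*Proof.* The coarse rule depends only on the numbers $g(x,a)$ and $c^E(x,a)$. By induction on the rounds, coarse elimination on a cover therefore reproduces in every layer the elimination on the original task. By the Recurrence Lemma, the upper limit of the errors satisfies (3) for the fine rule, and hence for the coarse rule. The Elimination Lemma gives the upper bound.

For the construction let $N=m+2$, and let $\mu(x)\in A^\circ_{E^\circ}(x)$ attain the maximum in (2).

Consider pairwise improvement first. For each $x$ choose a simple path $a_1,\dots,a_k=\mu(x)$ of coarse arrows with $a_1$ optimal. The path and $k\le m$ depend on $x$. Set $d(x,a_j)=k+1-j$, and set $d(x,a)=1$ for the other actions. At the start of stage $i$ we require the following:

- Layer $i$ has error $E^\circ$ and holds $\mu$. All other layers have error $0$.
- For $1\le d\le k$, state $(x,i+d)$ holds $a_{k+1-d}$, which leads to layer $i$.
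- The remaining copies of $x$ hold $a_1$.

The stage has three parts.

1. For each $x$ and $2\le d\le k$, offer $a_{k+2-d}$ at $(x,i+d)$. This action leads to layer $i+1$, so it costs $g(x,a_{k+2-d})$. The incumbent costs $c^{E^\circ}(x,a_{k+1-d})$. The coarse arrow says that the offer is accepted.
2. Back up the states of layer $i+1$. They hold $\mu$, which leads to layer $i$, so their error becomes $E^\circ$.
3. At each state of layer $i$, offer every action, ending with $a_1$, and then back up. These actions lead to layers $i-m,\dots,i-1$, where the error is $0$. So $a_1$ is installed and the error becomes $0$.

The requirements now hold for stage $i+1$. Any $N$ consecutive stages use every operator.

For greedy improvement set $d(x,\mu(x))=1$, and $d(x,a)=2$ otherwise. Require the same errors at the start of stage $i$, and require of the policy only that layer $i+1$ hold $\mu$. In part 1, apply greedy improvement in layer $i+2$. There $\mu(x)$ costs $g(x,\mu(x))$ and any other action $b$ costs $c^{E^\circ}(x,b)$, so $\mu(x)$ may be chosen. Parts 2 and 3 are as before, with greedy improvement in place of the offers. □

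If distinct actions at each state have no common successor, then $E^\circ=\bar E$. For such tasks, replicating states and delaying messages produce the same worst-case error.

## 5 Results That Depend on the Absence of Delay

On a fixed task, a run without delays is subject to an additional constraint. Apart from an initial amount, every fall in a value must be caused by earlier falls at successor states.

### 5.1 A Spectral Condition

Define a matrix $M$ and a vector $z_0$ by
$$M_{xy}=\max_a p^a_{xy},\qquad z_0(x)=\bigl(v_0(x)-L^{v_0}(x,\pi_0(x))\bigr)^+.$$
Let $\rho(M)$ be the spectral radius of $M$. Each row sum of $M$ is at most $\min(n,m)$, so $\rho(M)\le\min(n,m)$.

**Theorem 5.1.1 (Total Descent)** *Every parallel run of either type satisfies*
$$\sum_{t\ge0}(v_t-v_{t+1})^+\le\sum_{k\ge0}(\gamma M)^kz_0.$$
*If the right side is finite, the run converges to optimality. This holds in particular if $z_0=0$ or if $\gamma\rho(M)<1$.*

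*Proof.* Put $\delta_t=(e_{t+1}-e_t)^+$ and $z_t(x)=(c^{e_t}(x,\pi_t(x))-e_t(x))^+$. An improvement step never raises the cost of the action held, so
$$c^{e_{t+1}}(x,\pi_{t+1}(x))\le c^{e_t}(x,\pi_{t+1}(x))+\gamma(M\delta_t)(x)\le c^{e_t}(x,\pi_t(x))+\gamma(M\delta_t)(x).$$

If $x$ is backed up in step $t$, then $\delta_t(x)=z_t(x)$ and $z_{t+1}(x)\le\gamma(M\delta_t)(x)$. Otherwise $\delta_t(x)=0$ and $z_{t+1}(x)\le z_t(x)+\gamma(M\delta_t)(x)$. Thus
$$\delta_t\le z_t,\qquad z_{t+1}+\delta_t\le z_t+\gamma M\delta_t .$$

Let $D_t=\sum_{s<t}\delta_s$. Summing the second inequality and using the first gives
$$D_{t+1}\le D_t+z_t\le z_0+\gamma MD_t .$$
By induction, $D_t\le\sum_{k<t}(\gamma M)^kz_0$.

If the series is finite, then $D_t$ converges, and $e_t-D_t$ is bounded and nonincreasing. So $e_t$ has a limit, and the Recurrence Lemma applies. □

This theorem contains both WB 4.2.6 and the pairwise case of WB 4.2.10. Together with Corollary 4.2.2, it confirms for those two theorems the conjecture of Williams and Baird that simultaneous updates do no harm. The next result shows that the spectral threshold cannot be raised for any prescribed matrix of transition bounds.

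**Theorem 5.1.2 (Sharpness of the Spectral Threshold)** *Let $M$ be an $n\times n$ matrix with entries in $[0,1]$ and $\gamma\rho(M)>1$. There is a task on $\mathbb Z_n\cup\{\omega\}$, with $\omega$ absorbing and $\max_a p^a_{xy}=M_{xy}$ for $x,y\in\mathbb Z_n$, that has a nonconvergent sequential pairwise run.*

*Proof.* By the Perron–Frobenius theorem there is $w\ge0$, $w\ne0$, with $Mw=\rho(M)w$. Let $q_x=\gamma M_{xx}<1$. For $0\le j<n$ let
$$s_j(x)=\gamma\sum_{i=1}^{j}M_{x,x+i}\,w_{x+i}.$$
Then $s_{n-1}(x)=(\gamma\rho(M)-q_x)w_x$. Since $\gamma\rho(M)>1$, we can choose $K$ such that, for all $x$,
$$f_x:=\frac{1-q_x}{1-q_x^K}\,w_x\le s_{n-1}(x).$$

Give state $x$ the following $2n$ actions.

- For $0\le j<n$, $\mathrm{stop}_j$ leads to $\omega$ and has gap $s_j(x)$.
- For $1\le j\le n$, $\mathrm{go}_j$ leads to $x+j$ with probability $M_{x,x+j}$, and otherwise to $\omega$. Its gap is $s_{j-1}(x)$ if $j<n$, and $f_x$ if $j=n$.

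At $\omega$ all gaps and the error are zero. Its operators are applied in every stage and have no effect.

At the start of stage $y$, all errors are zero and state $y-j$ holds $\mathrm{stop}_{j-1}$, for $1\le j\le n$. Offer $\mathrm{go}_j$ at each $y-j$. All these offers are accepted. Back up $y$ exactly $K$ times, which gives it error $f_y(1+q_y+\dots+q_y^{K-1})=w_y$.

For $j<n$, the incumbent at $y-j$ now costs $s_j(y-j)$. Offer $\mathrm{stop}_j$ there, and it is accepted. Finally offer $\mathrm{stop}_0$ at $y$ and back up $y$.

This is the starting position of stage $y+1$. Any $n$ consecutive stages use every operator, and the error at $y$ takes each of the values $0$ and $w_y$ infinitely often. □

### 5.2 The Critical Discount for Tasks of a Given Size

**Theorem 5.2.1 (Critical Discount)** *Let $n,m\ge2$. All parallel pairwise runs on all tasks with $n$ states and $m$ actions converge to optimality if and only if*
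$$\gamma<\frac1{\min(n,m)}.$$
*For greedy runs the condition is $\gamma<1/2$. Whenever the condition fails, there is a sequential counterexample on a deterministic task.*

*Proof.* Sufficiency follows from Theorem 5.1.1 and Corollary 4.2.2.

For necessity let $k\ge2$ and $\gamma\ge1/k$, so that $\sigma=(1-\gamma)/(k-1)\le\gamma$. Take states $\mathbb Z_k$ and actions $1,\dots,k$. Action $j$ leads from $x$ to $x+j$ and has gap $(j-1)\sigma$. Action $k$ is thus a self-loop with gap $1-\gamma$, and repeated backups along it drive the error to $1$.

At the start of stage $i$, let every state hold its action leading to $i$, and let
$$e(x)<0\ \ (x\ne i),\qquad e(i)-e(i+1)>1 .$$
Offer every state its action leading to $i+1$. Relative to the incumbent, the gap rises by at most $\sigma$, while the successor term of the cost falls by more than $\gamma$. Every offer therefore wins strictly.

Back up $i$, which makes its error $\gamma e(i+1)<0$. Then back up $i+1$ along its self-loop until $e(i+1)-e(i+2)>1$. This is possible because $e(i+2)<0$. We have reached the start of stage $i+1$.

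Any $k$ consecutive stages use every operator, and the errors do not tend to zero. When $k=2$, each offer has the same effect as $I_x$.

Take $k=\min(n,m)$ for pairwise runs and $k=2$ for greedy runs. To reach the required size, add isolated absorbing states and copies of existing actions. Operators at the new states may be applied at any time. A copy is offered immediately after its original, which does not affect the errors. □

In particular, two states and two actions suffice for failure at every $\gamma\ge1/2$, however ties are resolved.

## 6 Results for Composite Operators

We now consider the five operator sets of WB 4.2.2, together with the basic pairwise set. A *run of* one of these sets applies its members one at a time, each infinitely often. Splitting each composite operator into two steps gives a sequential greedy or pairwise run.

### 6.1 Exact Discount Ranges

In the following table $\varphi=(\sqrt5-1)/2$. The two middle columns show what follows from WB 4.2.10 and the examples of WB 4.2.2.

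| Operator set | Convergence known for | Failure known for | Exact range |
|---|---|---|---|
| $\mathcal G_1=\{B_x\}\cup\{I_x\}$ | $\gamma<1/2$ | $\gamma>1/2$ | $\gamma<1/2$ |
| $\mathcal G_2=\{B_x\}\cup\{B_xI_x\}$ | $\gamma<1/2$ | $\gamma>\varphi$ | $\gamma<1/2$ |
| $\mathcal G_3=\{I_xB_x\}$ | $\gamma<1/2$ | $\gamma>\varphi$ | $\gamma\le1/2$ |
| $\mathcal P_1=\{B_x\}\cup\{I_{x,a}\}$ | $\gamma<1/m$ | $\gamma>1/2$ | $\gamma<1/m$ |
| $\mathcal P_2=\{B_xI_{x,a}\}$ | $\gamma<1/m$ | $\gamma>\varphi$ | $\gamma<1/2$ if $m=2$; $\gamma\le1/m$ if $m\ge3$ |
| $\mathcal P_3=\{I_{x,a}B_x\}$ | $\gamma<1/m$ | $\gamma>\varphi$ | $\gamma\le1/m$ |

**Theorem 6.1.1 (Exact Discount Ranges)** *Fix $m\ge2$ and one of the six sets. All of its runs, on all finite tasks with $m$ actions and discount $\gamma$, converge to optimality if and only if $\gamma$ lies in the range in the last column.*

*Proof.* Corollary 4.2.2 gives convergence for $\gamma<1/r$. Theorem 5.2.1 gives failure for $\mathcal G_1$ and $\mathcal P_1$ when $\gamma\ge1/r$. Lemmas 6.2.1 and 6.2.2 below supply the other counterexamples. For the greedy sets, these extend from two actions to $m$ by copying an action. Lemma 6.3.1 gives convergence at the three included endpoints. □

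### 6.2 Counterexamples

**Lemma 6.2.1 (Three-State Lemma)** *For every $\gamma\ge1/2$, a task with three states and two actions has nonconvergent runs of $\mathcal G_2$ and of $\mathcal P_2$.*

*Proof.* The states are $\mathbb Z_3$. The action *go* leads from $x$ to $x-1$ and has gap $0$. The action *stay* is a self-loop with gap $1-\gamma\le\gamma$. At the start of stage $i$ let
$$e(i+1)<0,\qquad e(i+2)<0,\qquad e(i)>\max\{0,\,1+e(i+1)\}.$$

Apply $B_{i+1}I_{i+1}$. It selects *stay*, since $1-\gamma+\gamma e(i+1)<\gamma e(i)$. Next apply $B_iI_i$. Here *go* has negative cost and *stay* has positive cost, so $e(i)$ becomes negative. Finally apply $B_{i+1}$ at least once, and until $e(i+1)>\max\{0,1+e(i+2)\}$. This is possible because these backups drive $e(i+1)$ to $1$. We have reached the start of stage $i+1$.

For $\mathcal P_2$, use $B_{i+1}I_{i+1,\mathrm{stay}}$ for every operation at $i+1$, and $B_iI_{i,\mathrm{go}}$ at $i$. In both versions three stages use every operator, and the errors do not tend to zero. □

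**Lemma 6.2.2 (Tree Lemma)** *For every $\gamma>1/m$, a deterministic task with $m$ actions has nonconvergent runs of $\mathcal P_2$ and of $\mathcal P_3$. When $m=2$ it also has a nonconvergent run of $\mathcal G_3$.*

*Proof.* Choose $\beta$ with $1/m<\beta<\gamma$, and define
$$h_0=\beta,\qquad h_k=\beta+(m-1)\beta h_{k-1}.$$
This sequence either diverges or tends to $\beta/(1-(m-1)\beta)>1$. Fix $K$ with $h_K\ge1$.

The states form three complete trees of height $K$, indexed by $\mathbb Z_3$. Each internal node has $m-1$ children, numbered $2,\dots,m$. The *input* of tree $i$ is the root of tree $i-1$. The actions are as follows.

- At every node, action $1$ leads to the input of its tree and has gap $0$.
- At a leaf, all actions are copies of action $1$.
- At a node of height $k\ge1$, action $j\ge2$ leads to child $j$ and has gap $g_j=\beta+(j-2)\beta h_{k-1}$.

A node is *at rest* if it has error $0$ and holds action $1$ or a copy of it. Errors will be nonnegative throughout. We first work with $\mathcal P_2$.

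*Raising an error.* Suppose that the input has error at least $1$, and that the whole subtree of a node $x$ of height $k$ is at rest. We show by induction that operators within this subtree can make $e(x)\ge h_k$.

For a leaf, $B_xI_{x,1}$ gives $e(x)\ge\gamma>h_0$. For an internal node, take $j=2,\dots,m$ in turn. Apply $B_xI_{x,j}$, and then raise the error of child $j$ to at least $h_{k-1}$.

When $j$ is offered, child $j$ is still at rest, so $j$ costs $g_j$. If $j=2$, the incumbent costs at least $\gamma>g_2$. If $j>2$, it costs at least $g_{j-1}+\gamma h_{k-1}>g_j$. So every offer wins strictly. A final application of $B_xI_{x,m}$ gives
$$e(x)\ge g_m+\gamma h_{k-1}\ge h_k.$$

*Restoring a tree.* Suppose that the input has error $0$. At each node apply all the operators $B_xI_{x,a}$, ending with $a=1$. Action $1$ costs $0$, so the node comes to rest.

*The cycle.* At the start of stage $i$, let the root of tree $i$ have error at least $1$, and let the other two trees be at rest. Raise the error at the root of tree $i+1$ to at least $h_K\ge1$. Then restore tree $i$, whose input is the root of tree $i+2$. This reaches the start of stage $i+1$. Three stages use every operator, and the errors do not tend to zero.

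*The other sets.* The task has no self-loops, so a backup at $x$ changes no cost at $x$. Hence $(I_{x,a}B_x)^2=B_xI_{x,a}$, and similarly $(I_xB_x)^2=B_xI_x$ up to ties. This reduction is from WB 4.2.2. The first identity gives the run of $\mathcal P_3$.

For $\mathcal G_3$ with $m=2$, use $(I_xB_x)^2$ at leaves, for the first offer of action $2$ at an internal node, and for restoration. At internal nodes the intended action is then the unique minimizer. For the final backup in raising an error, use a single $I_xB_x$. The action it leaves is irrelevant, because the next operation at $x$ is restoration. □

For $m=2$ and $K=1$, this task has the transition graph of the second example in WB 4.2.2. The condition $h_1\ge1$ then reads $\beta+\beta^2\ge1$. The constant $\varphi$ thus comes from stopping the construction at height one.

### 6.3 Convergence at the Endpoints

**Lemma 6.3.1 (Endpoint Lemma)** *If $\gamma=1/r$, all runs of $\mathcal G_3$ and of $\mathcal P_3$ converge to optimality. The same holds for $\mathcal P_2$ when $m\ge3$.*

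*Proof.* Split the composite operators into single steps. Let $E=\limsup e_t$ and $H=\max_xE(x)$. By the Recurrence Lemma it suffices to show that $H=0$, so suppose that $H>0$.

Below, $o(1)$ denotes a quantity that vanishes as the times involved tend to infinity. All errors lie between $-o(1)$ and $H+o(1)$, and all actions held at late times lie in $A^\circ_E(x)$.

Put $G=(r-1)\gamma H$, so that $G+\gamma H=H$. Every action in $A^\circ_E(x)$ has gap at most $G$. In the greedy case this follows by comparison with an optimal action. In the pairwise case it follows because each coarse arrow raises the gap by at most $\gamma H$.

Call an action in $A^\circ_E(x)$ *extreme* if its gap equals $G$. In the pairwise case, a simple path from an optimal action to an extreme action $a$ must visit all $m$ actions. Every action other than $a$ then has gap at most $G-\gamma H$.

A *contest* at $x$ is an application of $I_x$, or an offer of an action other than the incumbent. Its *winner* is the action held afterward. Every state has infinitely many contests, and its action changes only in a contest.

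We claim that if an extreme action $a$ wins a contest at $x$ in step $s$, then
$$e_s(y)=o(1)\quad\text{for every successor }y\text{ of }a,\tag{4}$$
$$e_s(x)\ge G/2-o(1).\tag{5}$$

*Proof of (4).* The action $a$ costs no more than some action whose gap is at most $G-\gamma H$. This is the loser in the pairwise case, and an optimal action in the greedy case. Hence
$$G+\gamma\sum_yp^a_{xy}e_s(y)\le G+o(1).$$
Since $e_s\ge-o(1)$, we obtain (4).

*Proof of (5).* Let $b$ be the incumbent before the contest, which may equal $a$. Then
$$c^{e_s}(x,b)\ge c^{e_s}(x,a)\ge G-o(1).$$
For $\mathcal G_3$ and $\mathcal P_3$, step $s-1$ was a backup at $x$ along $b$. Therefore
$$c^{e_s}(x,b)=e_s(x)+\gamma p^b_{xx}\bigl(e_s(x)-e_{s-1}(x)\bigr)\le2e_s(x)+o(1),$$
which gives (5).

For $\mathcal P_2$, the latest backup at $x$ was along $b$, so $e_s(x)\ge g(x,b)-o(1)$. The lower bound on the cost of $b$ gives $g(x,b)\ge G-\gamma H-o(1)$. Finally, $G-\gamma H\ge G/2$ because $m\ge3$.

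*A nested sequence of intervals.* Choose a state $x_0$ and a sequence of times $t_0\to\infty$ along which $e_{t_0}(x_0)\to H$. All times defined below depend on $t_0$, and we pass to subsequences finitely often.

Suppose we have $x_i$ and $t_i\to\infty$ with $e_{t_i}(x_i)\to H$. Let $t_{i+1}<t_i$ be the last step before $t_i$ in which $x_i$ is backed up. Let $s_i<t_{i+1}$ be the last contest at $x_i$ before that step. Both times tend to infinity. Along a subsequence the winner of this contest is a fixed action $a_i$, and
$$g(x_i,a_i)+\gamma\sum_yp^{a_i}_{x_iy}\,e_{t_{i+1}}(y)=e_{t_i}(x_i)\to G+\gamma H .$$
It follows that $a_i$ is extreme and that $e_{t_{i+1}}(y)\to H$ for each of its successors. Let $x_{i+1}$ be one of these successors. Carry out this construction for $i=0,\dots,n$.

Fix $i<n$. Every backup at $x_{i+1}$ between steps $s_{i+1}$ and $t_{i+1}$ is along the extreme action $a_{i+1}$, and so writes at least $G-o(1)$. With (5), this shows that
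$$e_t(x_{i+1})\ge G/2-o(1)\qquad\text{for all }s_{i+1}\le t\le t_{i+1}.$$
But $s_i<t_{i+1}$, and $e_{s_i}(x_{i+1})\to0$ by (4). So eventually $s_i<s_{i+1}$, and therefore
$$s_0<s_1<\dots<s_n<t_{n+1}<t_n<\dots<t_1 .$$

For $i<k\le n$, step $s_k$ is a contest at $x_k$ lying strictly between $s_i$ and $t_{i+1}$. State $x_i$ has no contest in that interval, so $x_k\ne x_i$. We have found $n+1$ distinct states, a contradiction. □

## 7 Summary and Discussion

The worst limiting behavior of asynchronous policy iteration on a given task can be computed exactly by alternating two steps. One evaluates the worst policy that uses the remaining actions. The other discards the actions that errors of that size cannot bring into use. The fine version of this procedure is exact for delayed runs on the task itself, and the coarse version is exact for sequential runs on its covers. Without delays, we have also obtained the critical discount for tasks of every size and the exact discount range of each of the six operator sets.

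Delay can change the outcome on a fixed task. Take two states and $m\ge3$ actions, where action $j$ leads to state $j\bmod 2$ and has gap $(j-1)(1-\gamma)/(m-1)$. Let $1/m\le\gamma<1/2$. Theorem 5.2.1 shows that all parallel pairwise runs converge. On the other hand, $E^0=\mathbf 1$, and (1) gives an arrow from each $j<m$ to $j+1$. So $\bar E=\mathbf 1$, and bounded delays with plain readings can prevent convergence.

Three questions are not settled here.

- For sequential runs on one fixed task, each of $\bar E=0$ and $\gamma\rho(M)<1$ is sufficient, but we have no necessary and sufficient test.
- For greedy improvement with three or more actions and stochastic transitions, our proof that $\bar E=0$ is necessary may use averaged readings. We do not know whether plain readings suffice.
- The trees of Lemma 6.2.2 grow as $\gamma$ approaches its critical value. The exact thresholds for the composite operator sets at every fixed number of states remain to be found.
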